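# ESTIMATING LARGE VOLATILITY MATRICES WITHOUT TIME STAMPS: OPTIMAL RATES AND THE GAIN FROM JOINT SYNCHRONIZATION

Claude

*Autonomous unpublished manuscript*

Estimators of a large integrated volatility matrix use time stamps to match trades across assets. This paper asks what can be achieved when each of $p$ assets supplies only an ordered list of about $n$ prices. We assume independent uniform trading times, bounded drift, a spot volatility matrix with bounded spectral norm, independent sub-Gaussian noise, and sparsity with exponent $\delta$ and level $\pi(p)$. Under growth conditions on $p$ and $\pi(p)$, we find the minimax rates in the matrix $\ell_1$ norm and the spectral norm. At a fixed positive noise level, losing the stamps does not change the rate. Without noise, the rate is $\pi(p)[\log p/n]^{(1-\delta)/4}$ in the $\ell_1$ norm and $\pi(p)[\log p/\{n\pi(p)\}]^{(1-\delta)/(4-\delta)}$ in the spectral norm. The second rate is attained by synchronizing all assets jointly. Estimators that compute each entry from the two assets concerned cannot improve on the first rate, even in the spectral norm.

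## 1. INTRODUCTION

High-frequency prices make it possible to measure how many assets move together within a single day. The main obstacles are microstructure noise, nonsynchronized trading, and dimension. For a few assets, the first two are treated by Hayashi and Yoshida (2005), Jacod, Li, Mykland, Podolskij, and Vetter (2009), and Christensen, Kinnebrock, and Podolskij (2010), among others.

For a sparse matrix of $p$ assets, Wang and Zou (2010) used thresholding, and Tao, Wang, and Chen (2013) obtained the optimal dependence on the sample size $n$ by thresholding a multiscale estimator. Tao, Wang, and Zhou (2013) found the minimax rate $\pi(p)(n^{-1/4}\sqrt{\log p})^{1-\delta}$ for synchronous data with bounded volatility and sub-Gaussian noise, where $\pi(p)$ and $\delta$ measure sparsity. As with independent observations (Bickel and Levina, 2008; Cai and Zhou, 2012), the rate is the same in the $\ell_1$ and spectral norms, and entrywise thresholding attains it. Shin, Kim, and Fan (2021) study heavy-tailed data.

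All these methods take the time of each trade as known. The estimator of Tao, Wang, and Chen (2013), however, makes only coarse use of it. Every one of its scales spans order $\sqrt n$ trades, and their Remark 3 stresses that the grids should be much coarser than the data. Under Poisson trading, the rank of a trade within its own asset already gives its time to within order $n^{-1/2}$, which is the mesh of those grids. Are time stamps then needed at all? And when they are missing, can many weakly correlated assets serve as clocks for one another?

Imperfect timing has been studied before. Aït-Sahalia and Mykland (2003) measure the cost of unobserved sampling intervals for a scalar parametric diffusion. Corsi and Audrino (2012) propose covariance estimators for rounded stamps, and Wang, Xia, and Zhou (2019) study large matrices when several trades share a stamp. Mathematically, the closest work is that of Arias-Castro, Candès, Helgason, and Zeitouni (2008), who show that a hidden random walk of length $n$ in a Gaussian lattice becomes detectable at signal strength $n^{-1/4}$. None of these papers gives minimax rates for a large matrix.

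In this paper we answer both questions. We assume independent uniform trading times, bounded drift, bounded spectral norm of the spot volatility matrix, and independent sub-Gaussian noise with variance parameter $\eta\in[0,1]$. Let $p$ be at least a power of $n$, let $\log(np)\le n^{1/5}$, and let the matrix be sparse enough in the sense of Theorem 3. Then the minimax rates without stamps, in the $\ell_1$ and spectral norms respectively, are

$$\pi(p)\left[\Big(\frac{\eta\log^2p}{n}\Big)^{1/4}+\Big(\frac{\log p}{n}\Big)^{1/4}\right]^{1-\delta},\qquad
\pi(p)\left[\Big(\frac{\eta\log^2p}{n}\Big)^{1/4}+\Big(\frac{\log p}{n\,\pi(p)}\Big)^{1/(4-\delta)}\right]^{1-\delta}.$$

For fixed $\eta>0$, both reduce to the optimal rate for synchronous, exactly timed data. For small noise, the second can be faster than the first by a power of $n$. We prove that this gain is unavailable to estimators that treat the assets two at a time.

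Section 2 gives the model, and Section 3 constructs the estimators. Section 4 states the upper and lower bounds, which are proved in Section 5.

## 2. THE MODEL SETUP

The vector of true log prices follows

$$d\mathbf X(t)=\boldsymbol\mu_t\,dt+\boldsymbol\sigma_t^T\,d\mathbf B_t,\qquad t\in[0,1],\tag{1}$$

where $\mathbf B$ is a standard $p$-dimensional Brownian motion for a filtration $(\mathcal F_t)$, and $\boldsymbol\mu$ and $\boldsymbol\sigma$ are predictable. We put $\boldsymbol\gamma(t)=\boldsymbol\sigma_t^T\boldsymbol\sigma_t$ and estimate $\boldsymbol\Gamma=\int_0^1\boldsymbol\gamma(t)\,dt$. No smoothness is imposed on $\boldsymbol\gamma$, which may depend on past prices.

The data are the ordered lists $\mathbf Y_i=(Y_{i1},\dots,Y_{in_i})$, $i=1,\dots,p$, where

$$Y_{i\ell}=X_i(t_{i\ell})+\varepsilon_{i\ell}.\tag{2}$$

The times $t_{i1}<\dots<t_{in_i}$ are **not observed**. They are the order statistics of $n_i$ independent uniform variables on $[0,1]$, independent across assets and of $\mathcal F_1$. The noises are mutually independent, independent of the times and of $\mathcal F_1$, and satisfy $\mathbb Ee^{x\varepsilon_{i\ell}}\le e^{\eta x^2/2}$ for all real $x$. We write $n=\min_in_i$ and allow $\eta\in[0,1]$ to depend on $n$.

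This describes Poisson trading conditional on the trade counts. It also covers an unknown deterministic intraday intensity profile that is common to all assets and bounded away from zero. Indeed, a common time change makes the profile flat and leaves $\boldsymbol\Gamma$ unchanged.

For $0\le\delta<1$ and $\pi=\pi(p)\ge4$, and with $0^0=0$, we assume that almost surely

$$\sum_{j=1}^p|\Gamma_{ij}|^\delta\le\pi,\qquad i=1,\dots,p.\tag{3}$$

For a matrix $\mathbf A$, let $\|\mathbf A\|_1$ be the largest absolute column sum, $\|\mathbf A\|_2$ the spectral norm, and $\|\mathbf A\|_F$ the Frobenius norm. The matrix $|\mathbf A|$ has entries $|A_{ij}|$. The matrix $[\mathbf A]_E$ agrees with $\mathbf A$ on the index set $E$ and is zero elsewhere.

## 3. LARGE VOLATILITY MATRIX ESTIMATION

Put $L=\log(np)$ and

$$\varpi_1=\max\Big\{\Big(\frac{\eta L^2}n\Big)^{1/4},\Big(\frac Ln\Big)^{1/4}\Big\},\qquad
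\varpi_2=\max\Big\{\Big(\frac{\eta L^2}n\Big)^{1/4},\Big(\frac L{n\pi}\Big)^{1/(4-\delta)}\Big\}.\tag{4}$$

For $d=1,2$, the effective number of entries per row is $s_d=\pi\varpi_d^{-\delta}$, and the target rate is $r_d=s_d\varpi_d=\pi\varpi_d^{1-\delta}$. With $u_1=1$ and $u_2=s_2$,

$$n\varpi_d^4=\max\{\eta L^2,\ L/u_d\}.\tag{5}$$

### 3.1. Realized Volatility Matrices Along Candidate Clocks

Fix $d$. Let $Q=u_dL$, and let $J$ be the largest power of two not exceeding $L/\varpi_d^2$. Put $\ell_{ia}=\lfloor a(n_i+1)/J\rfloor$ for $a=0,\dots,J$. Block $a$ of asset $i$ consists of the trades $\ell\ge1$ with $\ell_{ia}\le\ell<\ell_{i,a+1}$. From the block means $\bar Y_{ia}$ we form

$$U_{ia}=\bar Y_{ia}-\bar Y_{i,a-1},\qquad a=1,\dots,J-1.$$

A *clock* is a guess at the starting times of the blocks, in units of $1/J$. Formally, it is a sequence $\tau(a)=a+k(a)/2$, $0\le a<J$, where $k$ is integer valued, $k(0)=0$, and $|k(a)-k(a-1)|\le1$.

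Let $\mathcal C$ be the set of clocks for which $k$ is constant on each piece of some partition of $\{0,\dots,J-1\}$ into at most $KQ$ dyadic intervals. Here $K$ is the absolute constant of Lemma 1. There are at most $4^{m-1}$ dyadic partitions with $m$ pieces, and each supports at most $3^{m-1}$ clocks. Hence

$$|\mathcal C|\le12^{KQ}.\tag{6}$$

Two clocks define the band $\mathcal B(\tau_i,\tau_j)=\{(a,b):1\le a,b<J,\ |\tau_i(a)-\tau_j(b)|\le5\}$. It has at most 21 elements in each row and column. For two assignments of clocks $\boldsymbol\tau,\boldsymbol\tau'\in\mathcal C^p$, define the symmetric matrix $\mathbf S(\boldsymbol\tau,\boldsymbol\tau')$ by

$$S_{ij}(\boldsymbol\tau,\boldsymbol\tau')=\sum_{(a,b)\in\mathcal B(\tau_i,\tau_j)\cup\mathcal B(\tau'_i,\tau'_j)}U_{ia}U_{jb}.\tag{7}$$

With one band and known times, this would be a variant of the pre-averaged Hayashi–Yoshida estimator of Christensen et al. (2010). Taking the union makes (7) nearly unbiased as soon as either assignment is accurate.

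### 3.2. Pairwise and Joint Regularization

The *pairwise estimator* uses $d=1$. Let $\hat\Gamma_{ij}$ be $\min_{\boldsymbol\tau}\max_{\boldsymbol\tau'}S_{ij}(\boldsymbol\tau,\boldsymbol\tau')$, truncated to $[-\Lambda,\Lambda]$, where $\Lambda$ is the bound in Assumption A1 below. For a large constant $h$, set

$$\tilde{\boldsymbol\Gamma}=\big(\hat\Gamma_{ij}\,1(|\hat\Gamma_{ij}|\ge h\varpi_1)\big).\tag{8}$$

Combining estimates built for pairs of models is an idea from the estimation of linear functionals over unions of convex sets. See Cai and Low (2004) and, for the min–max form, Juditsky and Nemirovski (2018).

The *joint estimator* uses $d=2$ and requires each asset to keep one clock against all the others. Let $\mathcal G$ be the set of symmetric matrices with entries in $[-\Lambda,\Lambda]$ and at most $s_2$ nonzero entries per row. Let $\mathcal E$ be the family of symmetric index sets with at most $2s_2$ elements per row. Define

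$$F(\mathbf G,\boldsymbol\tau)=\max_{\boldsymbol\tau'\in\mathcal C^p}\ \max_{E\in\mathcal E}\big\|[\mathbf S(\boldsymbol\tau,\boldsymbol\tau')-\mathbf G]_E\big\|_2,\tag{9}$$

and let $(\check{\boldsymbol\Gamma},\check{\boldsymbol\tau})$ be a measurable minimizer of $F$ over the compact set $\mathcal G\times\mathcal C^p$.

## 4. ASYMPTOTIC THEORY

Fix a constant $\Lambda\ge2$.

**Assumption A1.** Almost surely, $|\mu_i(t)|\le\Lambda$ and $\|\boldsymbol\gamma(t)\|_2\le\Lambda$ for all $i$ and $t$.

**Assumption A2.** The sample sizes are nonrandom, $\max_in_i\le\Lambda n$, and $L\le n^{1/5}$.

For an estimator $\bar{\boldsymbol\Gamma}$, let

$$\mathcal R_d(\bar{\boldsymbol\Gamma})=\sup\big(\mathbb E\|\bar{\boldsymbol\Gamma}-\boldsymbol\Gamma\|_d^2\big)^{1/2},\qquad d=1,2,$$

where the supremum is over all models (1)–(3) satisfying A1. The theorems assume A2 and hold for all sufficiently large $n$. Their constants do not depend on $n$, $p$, $\pi$, or $\eta$.

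**THEOREM 1.** *If the constant $h$ is large enough, then $\mathcal R_2(\tilde{\boldsymbol\Gamma})\le\mathcal R_1(\tilde{\boldsymbol\Gamma})\le Cr_1$.*

**THEOREM 2.** *If $r_2\le1$, then $\mathcal R_2(\check{\boldsymbol\Gamma})\le Cr_2$.*

**THEOREM 3.** *Fix $\kappa>0$ and $d\in\{1,2\}$. Suppose that $p\ge n^\kappa$, $r_d\le1$, and $s_d\le p^{1/3}$. Then every estimator satisfies $\mathcal R_d(\bar{\boldsymbol\Gamma})\ge cr_d$. If $\eta L\ge1/u_d$, the bound also holds for estimators that are given all the time stamps.*

**THEOREM 4.** *Under the conditions of Theorem 3 with $d=1$, every estimator whose $(i,j)$ entry is a function of $(\mathbf Y_i,\mathbf Y_j)$ alone, for all $i$ and $j$, satisfies $\mathcal R_2(\bar{\boldsymbol\Gamma})\ge cr_1$.*

**Remark 1.** Under the conditions of Theorem 3, $r_d$ is the minimax rate, logarithms included, and time stamps cannot improve it once $\eta\ge1/(u_dL)$. For fixed $\eta>0$ it is the rate of Tao, Wang, and Zhou (2013). When $p\ge n$, the condition $s_d\le p^{1/3}$ follows from $r_d\le1$ and (5).

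**Remark 2.** Let $\eta=0$ and $p\ge n$. For $\delta=1/2$ and bounded $\pi$, the best spectral rate of a pairwise estimator is $(L/n)^{1/8}$, whereas the joint estimator attains $(L/n)^{1/7}$. For $\delta=0$, the two rates are $\pi(L/n)^{1/4}$ and $\pi^{3/4}(L/n)^{1/4}$. In that case uniformly consistent pairwise estimation is possible exactly when $\pi=o((n/L)^{1/4})$, and uniformly consistent joint estimation exactly when $\pi=o((n/L)^{1/3})$.

**Remark 3.** The gain has an informal explanation. Describing a clock to accuracy $1/J$ takes about $J^2/n$ bits, and locating one nonzero entry takes about $L$ bits. A single pair can therefore afford $J^2/n\approx L$, while an asset with $s$ neighbors can afford $J^2/n\approx sL$. The $\ell_1$ norm does not benefit, because it is already large when one asset has $s$ neighbors that have no other useful neighbor. Such a star contributes little to the spectral norm.

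**Remark 4.** Our conditions on the coefficients, the noise, and the sparsity bound are stronger than the moment conditions of Tao, Wang, and Chen (2013). Theorem 1 needs only $\gamma_{ii}(t)\le\Lambda$ in place of the spectral bound, since its proof involves two assets at a time. The tuning parameters use the class constants. The joint estimator requires a search of exponential size, so it serves to identify the optimal rate, and we report no numerical study.

## 5. PROOFS

The letters $C$ and $c$ denote positive constants that may change between occurrences. For independent standard normal $z_k$ and summable $\lambda_k$ with $|\lambda_k|\le1/4$, we will use

$$\log\mathbb E\exp\Big(\sum_k\lambda_kz_k^2\Big)\le\sum_k(\lambda_k+2\lambda_k^2).\tag{10}$$

### 5.1. Upper Bounds

Write $\varpi=\varpi_d$. If $d=2$, then $r_2\le1$ and (5) give $s_2^3L\le n$. Thus $L\le Q\le n^{1/3}L^{2/3}$ in both cases, and (5) and A2 yield

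$$J^2\le\min\{n/\eta,\ nQ\},\qquad L/J\le2\varpi^2\le2,\qquad n/J\ge(n/L)^{1/3}\ge L^{4/3}.\tag{11}$$

Put $t_{i0}=0$, $t_{i,n_i+1}=1$, and $T_{ia}=t_{i,\ell_{ia}}$.

**LEMMA 1.** *There is an absolute constant $K$ such that, for each $i$, the following holds with probability at least $1-Ce^{-4L}$. All differences $T_{i,a+1}-T_{ia}$ are at most $3/(2J)$, and some $\tau_i^*\in\mathcal C$ satisfies $|\tau_i^*(a)-JT_{ia}|\le1$ for all $a<J$.*

**Proof.** Drop the index $i$ and let $N=n_i+1$. Represent $t_\ell$ as $(\ell+R_\ell)/(N+R_N)$, where $R$ is a random walk with centered standard exponential steps. Then

$$e(a):=JT_a-a=\frac J{N+R_N}\Big\{R_{\ell_a}-\frac aJR_N+\ell_a-\frac{aN}J\Big\}.$$

Bernstein's maximal inequality states that $P(\max_{\ell\le m}|R_\ell|>x)\le2\exp\{-c\min(x^2/m,x)\}$. So for some $C_1\ge1$ we have $|R_N|\le C_1\sqrt{NL}\le N/12$, except with probability $2e^{-4L}$.

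Call a dyadic interval $[u,v)$ *rough* if $\max_{\ell_u\le\ell\le\ell_v}|R_\ell-R_{\ell_u}|>N/(12J)$. The intervals of depth $j$ have length $J2^{-j}$. They are rough independently of each other, each with probability at most

$$2\exp(-c2^jN/J^2)\le2\exp(-c2^j/Q).$$

By the first of these bounds and (11), no interval of length one is rough, except with probability $e^{-4L}$.

Let $j_0$ be the least integer with $2^{j_0}\ge12C_1Q$. Start from the partition of depth $\min(j_0,\log_2J)$, and halve rough intervals until none remains. Let $[u,v)$ be a final piece or any interval of length one. Then $(v-u)|R_N|/J\le N/(12J)$. For length one this follows from $|R_N|\le N/12$, and otherwise from $2^{-j_0}C_1\sqrt{NL}\le\sqrt{N/Q}/12$ and (11). Consequently, for $u\le a\le v$,

$$|e(a)-e(u)|\le\frac{2J}N\Big\{\frac N{12J}+\frac N{12J}+1\Big\}\le\frac12.$$

This proves the first assertion. Setting $k=\lfloor2e(u)\rfloor$ on each final piece $[u,v)$ gives a clock within distance one of $JT_a$.

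It remains to count the pieces. There are at most $2^{j_0}+\sum_{j\ge0}m_j$, where $m_j$ is the number of rough intervals of depth $j_0+j$. Let $w_j=(j+1)(j+2)$, so that $\sum_j1/w_j=1$. Hölder's inequality gives

$$\log\mathbb Ee^{\sum_jm_j}\le\sum_jw_j^{-1}\log\mathbb Ee^{w_jm_j}\le\sum_j2^{j_0+j+1}e^{w_j-c2^j}\le CQ.$$

Hence $\sum_jm_j\le CQ+4L$, except with probability $e^{-4L}$. ∎

We now condition on trading times for which Lemma 1 holds for every asset. The assignment $\boldsymbol\tau^*$ is then nonrandom.

Let $g_{ia}(t)$ be the fraction of the times in block $a$ of asset $i$ that are at least $t$, and put $\phi_{ia}=g_{ia}-g_{i,a-1}$. Then $\phi_{ia}\ge0$, and it vanishes outside $[T_{i,a-1},T_{i,a+1}]$. Also $\sum_a\phi_{ia}\le1$, with equality on $[T_{i1},T_{i,J-1}]$.

Let $\boldsymbol\Phi(t)$ have entry $\phi_{ia}(t)1(i=j)$ in row $(i,a)$ and column $j$. The vector of all $U_{ia}$ is $\mathbf D+\mathbf V$, where

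$$\mathbf D=\int_0^1\boldsymbol\Phi\boldsymbol\mu\,dt,\qquad\mathbf V=\mathbf M_1+\boldsymbol\xi,\qquad\mathbf M_t=\int_0^t\boldsymbol\Phi\boldsymbol\sigma^Td\mathbf B,\qquad\xi_{ia}=\bar\varepsilon_{ia}-\bar\varepsilon_{i,a-1}.$$

The block means $\bar\varepsilon_{ia}$ are independent and sub-Gaussian, with variance parameter at most $2\eta J/n\le2/J$. Put $\boldsymbol\Sigma=\langle\mathbf M\rangle_1+\mathbb E\boldsymbol\xi\boldsymbol\xi^T$.

**LEMMA 2.** *For nonrandom symmetric $\mathbf A$ and $x\ge1$, with probability at least $1-Ce^{-x}$,*

$$|\mathbf V^T\mathbf A\mathbf V-\operatorname{tr}(\mathbf A\boldsymbol\Sigma)|\le CJ^{-1}\big(\|\mathbf A\|_F\sqrt x+\||\mathbf A|\|_2\,x\big).$$

**Proof.** By Itô's formula, the difference equals $2Z_1+2Z_2+Z_3$, where

$$Z_1=\int_0^1\mathbf M^T\mathbf A\,d\mathbf M,\qquad Z_2=\boldsymbol\xi^T\mathbf A\mathbf M_1,\qquad Z_3=\boldsymbol\xi^T\mathbf A\boldsymbol\xi-\mathbb E\boldsymbol\xi^T\mathbf A\boldsymbol\xi.$$

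The Hanson–Wright inequality (Rudelson and Vershynin, 2013) concerns a quadratic form with matrix $\mathbf A'$ in independent centered sub-Gaussian variables with variance parameter $v$. It bounds the deviation from the mean by $Cv(\|\mathbf A'\|_F\sqrt x+\|\mathbf A'\|_2x)$, with probability at least $1-2e^{-x}$. Differencing has operator norm at most 2, so this handles $Z_3$.

For the other terms we compare $\mathbf M$ with a Gaussian process. Add to $\mathbf M$ the integral of $\boldsymbol\Phi(\Lambda\mathbf I-\boldsymbol\gamma)^{1/2}$ against an independent Brownian motion. By Lévy's theorem, the sum is $\mathbf N_t=\Lambda^{1/2}\int_0^t\boldsymbol\Phi\,d\mathbf W$ for a standard Brownian motion $\mathbf W$. Moreover $\mathbb E(\mathbf N_t\mid\mathcal F_1)=\mathbf M_t$. By Jensen's inequality, replacing $\mathbf M$ by $\mathbf N$ can only increase the expectation of a convex functional. We also have $\|\int\boldsymbol\Phi\boldsymbol\Phi^Tdt\|_2\le3/J$, since this symmetric matrix has nonnegative entries and row sums at most $3/J$.

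The exponential supermartingale and the Cauchy–Schwarz inequality now give

$$(\mathbb Ee^{\theta Z_1})^2\le\mathbb E\exp\Big(2\theta^2\Lambda\int_0^1\|\boldsymbol\Phi(t)^T\mathbf A\mathbf N_t\|_2^2\,dt\Big).$$

The integral is a Gaussian quadratic form. Its eigenvalues are $\Lambda$ times the squared singular values of the integral operator with kernel $1(s<t)\boldsymbol\Phi(t)^T\mathbf A\boldsymbol\Phi(s)$. That operator has Hilbert–Schmidt norm at most $3\|\mathbf A\|_F/J$. Its kernel is dominated entrywise by $\boldsymbol\Phi(t)^T|\mathbf A|\boldsymbol\Phi(s)$, so its operator norm is at most $3\||\mathbf A|\|_2/J$. By (10),

$$\log\mathbb Ee^{\theta Z_1}\le C\theta^2\|\mathbf A\|_F^2/J^2\qquad\text{for }|\theta|\le cJ/\||\mathbf A|\|_2.$$

Conditioning on $\mathbf M$ gives $\mathbb Ee^{\theta Z_2}\le\mathbb E\exp(4\theta^2\|\mathbf A\mathbf N_1\|_2^2/J)$, so (10) yields the same bound for $Z_2$. Chernoff's inequality completes the proof. ∎

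Given $\boldsymbol\tau'$, put $\mathcal B_{ij}=\mathcal B(\tau^*_i,\tau^*_j)\cup\mathcal B(\tau'_i,\tau'_j)$ and

$$Z_{ij}(\boldsymbol\tau')=\sum_{(a,b)\in\mathcal B_{ij}}(V_{ia}V_{jb}-\Sigma_{ia,jb}).$$

If the supports of $\phi_{ia}$ and $\phi_{jb}$ meet, then $J|T_{ia}-T_{jb}|\le3$, so $(a,b)\in\mathcal B(\tau_i^*,\tau_j^*)$. The pairs with nonzero noise covariance have $i=j$ and $|a-b|\le1$, and also lie in that band. Therefore

$$\sum_{(a,b)\in\mathcal B_{ij}}\Sigma_{ia,jb}=\int_0^1\Big(\sum_a\phi_{ia}\Big)\Big(\sum_b\phi_{jb}\Big)\gamma_{ij}\,dt+1(i=j)\operatorname{Var}(\bar\varepsilon_{i,J-1}-\bar\varepsilon_{i0})=\Gamma_{ij}+O(J^{-1}).$$

Next, $\sum_aD_{ia}^2\le C/J$. Lemma 2 with $x=4L$ gives $\sum_aV_{ia}^2\le C$ for all $i$, except with probability $Ce^{-3L}$. The indicator matrix of $\mathcal B_{ij}$ has spectral norm at most 42, so the terms of (7) involving $\mathbf D$ are $O(J^{-1/2})$. On this event,

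$$\max_{i,j,\boldsymbol\tau'}|S_{ij}(\boldsymbol\tau^*,\boldsymbol\tau')-\Gamma_{ij}-Z_{ij}(\boldsymbol\tau')|\le C\varpi.\tag{12}$$

Finally, fix $\boldsymbol\tau'$ and a symmetric $p\times p$ matrix $\mathbf H$, and take $A_{ia,jb}=H_{ij}1((a,b)\in\mathcal B_{ij})$. Then $\|\mathbf A\|_F^2\le42J\|\mathbf H\|_F^2$ and $\||\mathbf A|\|_2\le42\||\mathbf H|\|_2$. By Lemma 2, with probability at least $1-Ce^{-x}$,

$$\Big|\sum_{i,j}H_{ij}Z_{ij}(\boldsymbol\tau')\Big|\le C\Big(\|\mathbf H\|_F\sqrt{x/J}+\||\mathbf H|\|_2\,x/J\Big).\tag{13}$$

Both estimators always have error at most $2\Lambda p$, and $r_d\ge n^{-1/3}$. Events of probability $Ce^{-3L}=C(np)^{-3}$ are thus negligible in both risks, and we discard them below.

**Proof of Theorem 1.** Apply (13) to single symmetric entries, with $x$ a large multiple of $L$. Since $Z_{ij}$ depends on $\boldsymbol\tau'$ only through $(\tau_i',\tau_j')$, a union bound involves at most $p^2|\mathcal C|^2\le e^{CL}$ events. Together with (12), it gives $|S_{ij}(\boldsymbol\tau^*,\boldsymbol\tau')-\Gamma_{ij}|\le C_2\varpi$ for all $i$, $j$, and $\boldsymbol\tau'$. Now

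$$\min_{\boldsymbol\tau}S_{ij}(\boldsymbol\tau,\boldsymbol\tau^*)\le\min_{\boldsymbol\tau}\max_{\boldsymbol\tau'}S_{ij}(\boldsymbol\tau,\boldsymbol\tau')\le\max_{\boldsymbol\tau'}S_{ij}(\boldsymbol\tau^*,\boldsymbol\tau'),$$

and $\mathbf S$ is symmetric in its arguments. Hence $|\hat\Gamma_{ij}-\Gamma_{ij}|\le C_2\varpi$.

Take $h\ge2C_2$. A retained entry has $|\Gamma_{ij}|\ge C_2\varpi$, and a deleted entry has $|\Gamma_{ij}|\le(h+C_2)\varpi$. In either case,

$$|\tilde\Gamma_{ij}-\Gamma_{ij}|\le C\min(|\Gamma_{ij}|,\varpi)\le C|\Gamma_{ij}|^\delta\varpi^{1-\delta}.$$

Summing with (3) proves the $\ell_1$ bound. The spectral bound follows because the error matrix is symmetric. ∎

For Theorem 2, each asset has up to $e^{Cs_2L}$ clocks, which is too many for an entrywise union bound. We pay for each clock once per asset by means of the next lemma. It is a weighted form of a standard bound on the spectral radius of a graph; see Hayes (2006).

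**LEMMA 3.** *Let $\mathbf Z$ be symmetric with at most $k$ nonzero entries per row. If $\sum_{i,j\in I}Z_{ij}^2\le v|I|$ for every set $I$, then $\||\mathbf Z|\|_2\le2\sqrt{kv}$.*

**Proof.** Every nonempty $I$ contains an $i$ with $\sum_{j\in I}Z_{ij}^2\le v$. Removing such indices one at a time, we can relabel so that $\sum_{j\ge i}Z_{ij}^2\le v$ for all $i$. Let $P_{ij}=|Z_{ij}|1(j\ge i)$. Then

$$\|\mathbf P\mathbf x\|_2^2\le v\sum_i\sum_{j:P_{ij}\ne0}x_j^2\le kv\|\mathbf x\|_2^2,$$

and $|\mathbf Z|\le\mathbf P+\mathbf P^T$ entrywise. ∎

**Proof of Theorem 2.** Write $s=s_2$. Consider a set $I$ of $m$ assets, a set $E\in\mathcal E$ contained in $I\times I$, and clocks $(\tau_i')_{i\in I}$. By (6), the number of such triples is at most

$$p^m(p+1)^{2sm}12^{KsLm}\le e^{CmsL}.$$

For each triple, let $\mathcal H$ be the set of symmetric matrices $\mathbf H$ supported on $E$ with

$$\|\mathbf H\|_F\le1,\qquad\||\mathbf H|\|_2\le2\sqrt{2s/m}.$$

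This is the unit ball of a norm on a space of dimension at most $2sm$. It has a $1/2$-net in that norm with at most $5^{2sm}$ points. The supremum of a linear form over $\mathcal H$ is at most twice its largest absolute value on the net.

Apply (13) with $x$ a large multiple of $msL$, and sum the failure probabilities over net points, triples, and $m$. Except with probability $Ce^{-3L}$, every triple satisfies

$$\sup_{\mathbf H\in\mathcal H}\sum_{i,j}H_{ij}Z_{ij}(\boldsymbol\tau')\le C\sqrt{ms}\,\varpi(1+s\varpi)\le C\sqrt{ms}\,\varpi,\tag{14}$$

where we used $s\varpi=r_2\le1$.

On this event, take any $\boldsymbol\tau'\in\mathcal C^p$ and $E\in\mathcal E$, and write $\mathbf Z=[\mathbf Z(\boldsymbol\tau')]_E$. Let $v$ be the maximum of $|I|^{-1}\sum_{i,j\in I}Z_{ij}^2$ over nonempty sets, attained at a set $I$ of size $m$. If $v>0$, put $\mathbf H=[\mathbf Z]_{I\times I}/\sqrt{vm}$. By Lemma 3, $\mathbf H$ lies in the set $\mathcal H$ associated with $I$ and $E\cap(I\times I)$. Thus (14) gives $\sqrt{vm}\le C\sqrt{ms}\,\varpi$, that is, $v\le Cs\varpi^2$. A second use of Lemma 3 yields

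$$\max_{\boldsymbol\tau',E}\|[\mathbf Z(\boldsymbol\tau')]_E\|_2\le Cs\varpi.\tag{15}$$

Let $G^*_{ij}=\Gamma_{ij}1(|\Gamma_{ij}|>\varpi)$. By (3), $\mathbf G^*\in\mathcal G$ and $\|\boldsymbol\Gamma-\mathbf G^*\|_1\le s\varpi$. Restricted to any $E\in\mathcal E$, the remainder in (12) has norm at most $Cs\varpi$. Hence (15) gives $F(\mathbf G^*,\boldsymbol\tau^*)\le Cs\varpi$.

The union $E$ of the supports of $\check{\boldsymbol\Gamma}$ and $\mathbf G^*$ belongs to $\mathcal E$. Comparing both matrices with $[\mathbf S(\check{\boldsymbol\tau},\boldsymbol\tau^*)]_E$, we get

$$\|\check{\boldsymbol\Gamma}-\mathbf G^*\|_2\le F(\check{\boldsymbol\Gamma},\check{\boldsymbol\tau})+F(\mathbf G^*,\boldsymbol\tau^*)\le2F(\mathbf G^*,\boldsymbol\tau^*)\le Cr_2.$$

Adding $\|\mathbf G^*-\boldsymbol\Gamma\|_2\le r_2$ completes the proof. ∎

### 5.2. Lower Bounds

We first bound the information that one price list carries about a fully observed path. Let $W$ and $W'$ be independent Brownian motions, and let $X=\rho W+\sqrt{1-\rho^2}\,W'$ with $0\le\rho<1$. Let $\mathbf Y$ be a list of $n_i$ prices of $X$ as in (2), with $N(0,\eta)$ noise. Its marginal law does not depend on $\rho$.

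Let $\mathcal L_\rho(\mathbf y,W)$ be the density of its conditional law given $W$ with respect to that marginal law. Writing $\mathbb E_0$ for expectation with $\mathbf Y$ and $W$ independent, define

$$\chi(\rho^2)=\mathbb E_0\mathcal L_\rho(\mathbf Y,W)^2,\qquad H(\rho^2)=\mathbb E_0\|\mathcal L_\rho(\mathbf Y,\cdot)\|_{L^2(W)}.$$

The quantity $2\log H$ is the information of order two of Sibson (1969). By the inequalities of Jensen and Minkowski, $\chi$ and $H$ can only increase when more is observed. Also $H\le\chi^{1/2}$.

For a normal pair with correlation $\rho$, the second moment of the likelihood ratio against independence is $(1-\rho^2)^{-1}$. Revealing the times and the noise therefore gives

$$\chi(\omega)\le(1-\omega)^{-n_i}.\tag{16}$$

For $0\le a\le1$, let $T_af(W)=\mathbb E[f(aW+\sqrt{1-a^2}\,W'')\mid W]$, where $W''$ is a further independent Brownian motion. Then $\mathcal L_{a\rho}=T_a\mathcal L_\rho$. We draw two consequences.

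First, $T_a$ multiplies the $k$th Wiener chaos by $a^k$, so $\chi(\omega)=\sum_kc_k\omega^k$ with $c_k\ge0$. If $(W,\tilde W)$ is a pair of Brownian motions with constant correlation $r$, independent of $\mathbf Y$, it follows that

$$\mathbb E_0[\mathcal L_\rho(\mathbf Y,W)\mathcal L_{\tilde\rho}(\mathbf Y,\tilde W)]=\sum_kc_k(r\rho\tilde\rho)^k\le\chi(|r|\rho\tilde\rho).\tag{17}$$

Second, Nelson's (1973) inequality states that $\|T_af\|_{L^2}\le\|f\|_{L^{1+a^2}}$. For $f\ge0$ with $\mathbb Ef=1$, Jensen's inequality gives $\mathbb Ef^{1+a^2}\le(\mathbb Ef^2)^{a^2}$. Hence $\|T_af\|_{L^2}^2\le\|f\|_{L^2}^{4a^2}$. Applying this for each $\mathbf y$ and averaging, we obtain

$$\chi(a^2\omega)\le H(\omega)^{4a^2},\qquad a^2\le1/4.\tag{18}$$

The next lemma adapts the method of Arias-Castro et al. (2008), which counts the meetings of two independent paths. An additional difficulty here is that the size of a return carries information about its duration.

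**LEMMA 4.** *Let $H_m$ denote $H$ when there are $m-1$ trades, there is no noise, and $X(1)$ is also observed. There are absolute constants $c_0\in(0,1/4]$ and $C$ such that $H_m(\omega)\le C$ whenever $m\ge4$ and $\omega\le c_0/\sqrt m$.*

**Proof.** The constants $C$ in this proof do not depend on $c_0$. Rescale time to $[0,m]$. The trades cut it into intervals $I_1,\dots,I_m$, whose lengths $\Delta_\ell$ are independent standard exponentials conditioned to have sum $m$.

Divide the returns by $\sqrt{1-\omega}$, and put $\theta=\omega/(1-\omega)\le2c_0/\sqrt m$. Let $\varphi_v$ be the $N(0,v)$ density, and let $W(I)$ be the increment of $W$ over $I$. The conditional density of the returns is

$$f(\mathbf y\mid W)=\mathbb E_\Delta\prod_\ell\varphi_{\Delta_\ell}\big(y_\ell-\sqrt\theta\,W(I_\ell)\big),$$

and $H_m=\int\|f(\mathbf y\mid\cdot)\|_{L^2(W)}\,d\mathbf y$.

*Step 1: long gaps.* Write $f=f_1+f_2$, where $f_1$ is the contribution of the event $G=\{\max_\ell\Delta_\ell\le\sqrt m\}$. We have $P(G^c)\le m(1-m^{-1/2})^{m-1}\le me^{-\sqrt m/2}$. Minkowski's inequality and the bound for known times give

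$$\int\|f_2\|_{L^2(W)}\,d\mathbf y\le P(G^c)(1-\omega)^{-m/2}\le me^{-(1/2-c_0)\sqrt m}\le C.$$

Let $q(y)=\int_0^\infty e^{-v}\varphi_v(y)\,dv=2^{-1/2}e^{-\sqrt2|y|}$. By the Cauchy–Schwarz inequality, it suffices to bound

$$\mathcal I=\mathbb E_W\int\frac{f_1(\mathbf y\mid W)^2}{\prod_\ell q(y_\ell)}\,d\mathbf y.$$

*Step 2: one return.* For two lengths $\Delta$ and $\Delta'$, put $v=\Delta\Delta'/(\Delta+\Delta')$, $b=1+\Delta+\Delta'$, and $g(x)=\int e^{\sqrt2|y|}\varphi_v(y-x)\,dy$. Multiplying normal densities gives

$$\Psi(x,x'):=\int\frac{\varphi_\Delta(y-x)\varphi_{\Delta'}(y-x')}{q(y)}\,dy=\sqrt2\,\varphi_{\Delta+\Delta'}(x-x')\,g\Big(\frac{\Delta'x+\Delta x'}{\Delta+\Delta'}\Big).$$

The function $g$ is even, convex, and at least one, and $g''=2g+2\sqrt2\varphi_v$. Hence $(\log g)''\le g''/g\le g''(0)/g(0)$. Put $w=\Psi(0,0)$ and $\lambda=vg''(0)/g(0)$, so that $0\le\lambda\le2v+\sqrt{2v}\le3b$. Then

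$$\Psi(\sqrt{\theta\Delta}\,z,\sqrt{\theta\Delta'}\,z')\le w\,e^{\theta P(z,z')},\qquad
P(z,z')=\frac{\lambda(\sqrt{\Delta'}z+\sqrt\Delta z')^2-(\sqrt\Delta z-\sqrt{\Delta'}z')^2}{2(\Delta+\Delta')}.\tag{19}$$

The form $P$ has eigenvalues $\lambda/2$ and $-1/2$, and trace $\alpha=(\lambda-1)/2$.

By the definition of $q$, we have $\int e^{-\Delta'}\Psi(x,0)\,d\Delta'=1$. Thus $\nu=e^{-\Delta-\Delta'}w\,d\Delta\,d\Delta'$ is a probability measure with standard exponential marginals.

Direct differentiation shows that $2\alpha w=(\Delta\partial_x^2+\Delta'\partial_{x'}^2)\Psi(0,0)$. Also $\int e^{-\Delta'}\partial_x^2\Psi(0,0)\,d\Delta'=\int\varphi_\Delta''(y)\,dy=0$. By symmetry,

$$\mathbb E_\nu\alpha=0.\tag{20}$$

*Step 3: integrating out $W$.* Expand $f_1^2$ using an independent copy $(I'_\ell)$ of the partition, with corresponding event $G'$. Put $z_\ell=W(I_\ell)/\sqrt{\Delta_\ell}$, and define $z_\ell'$ likewise. Each of these two families is standard normal, so their joint covariance matrix has norm at most 2. The variables $z_\ell$ and $z_\ell'$ are independent unless $I_\ell$ meets $I_\ell'$.

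On $G\cap G'$ we have $b_\ell\le3\sqrt m$ and $\theta b_\ell\le6c_0$. For small $c_0$, we may therefore apply (10) to $\theta\sum_\ell P_\ell(z_\ell,z'_\ell)$. With (19), this gives

$$\mathcal I\le\mathbb E_{\Delta,\Delta'}\prod_{\ell=1}^mw_\ell\,1(b_\ell\le3\sqrt m)\exp\big\{\theta\alpha_\ell+C\theta^2b_\ell^2+C\theta b_\ell1(I_\ell\cap I'_\ell\ne\emptyset)\big\}.\tag{21}$$

*Step 4: removing the conditioning.* Since $g(0)\le2e^v$ and $v\le(\Delta+\Delta')/4$, the density of $\nu$ is at most $C(\Delta+\Delta')^{-1/2}e^{-3(\Delta+\Delta')/4}$. It is square integrable, so $\nu*\nu$ has a bounded density. By the local limit theorem for densities (Bhattacharya and Ranga Rao, 1976, Sec. 19), the density of $\nu^{*k}$ is at most $C/k$ for all $k\ge2$.

The density at $m$ of a sum of $m$ standard exponentials is at least $c/\sqrt m$. Let $R\ge0$ be a function of the first $k\le\lceil m/2\rceil$ pairs of gaps. Integrating out the other pairs gives

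$$\mathbb E_{\Delta,\Delta'}\Big[R\prod_{\ell=1}^mw_\ell\Big]\le\frac{Cm}{m-k}\,\mathbb E_\nu R\le C\,\mathbb E_\nu R,\tag{22}$$

where under $\mathbb E_\nu$ the pairs are independent with law $\nu$.

Let $D_\ell=\sum_{j\le\ell}(\Delta_j-\Delta_j')$. If $I_\ell$ meets $I_\ell'$, then $|D_{\ell-1}|\le b_\ell$ and $|D_\ell|\le b_\ell$. Split the factors in (21), other than the $w_\ell$, into two halves, and apply the Cauchy–Schwarz inequality with weight $\prod_\ell w_\ell$. Apply (22) to the first half. Since $D_m=0$, it also applies to the second half after reversing time. One more use of the Cauchy–Schwarz inequality gives

$$\mathcal I\le C\max_{k\le m}\Big(\mathbb E_\nu\big[1(b\le3\sqrt m)e^{4\theta\alpha+C\theta^2b^2}\big]\Big)^{k/2}\Big(\mathbb E_\nu e^{\sum_{\ell\le m}\zeta_\ell}\Big)^{1/2},$$

where $\zeta_\ell=C\theta b_\ell1(|D_{\ell-1}|\le b_\ell\le3\sqrt m)$.

*Step 5: the two factors.* The integrand of the first expectation is at most $1+4\theta\alpha+C\theta^2b^2$. By (20), the first factor is at most $(1+C\theta^2)^{m/2}\le C$.

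Under $\nu$, the steps of $D$ are centered and nondegenerate, and have all moments. The Berry–Esseen theorem gives $\sup_xP(|D_j-x|\le y)\le Cy/\sqrt{j+1}$ for $y\ge1$. Since $b_\ell$ is independent of the earlier pairs, for every $j\ge0$,

$$\mathbb E_\nu\Big[\sum_{j<\ell\le m}\zeta_\ell\ \Big|\ \text{first }j\text{ pairs}\Big]\le C\theta\sqrt m\,\mathbb E_\nu b^2\le\frac14$$

if $c_0$ is small. For small $c_0$ we also have $\zeta_\ell\le1$, so $e^{\zeta_\ell}\le1+2\zeta_\ell$. Expanding the product and conditioning successively, as in Khas'minskii's lemma, gives $\mathbb E_\nu e^{\sum\zeta_\ell}\le\sum_{k\ge0}2^k4^{-k}=2$. ∎

**LEMMA 5.** *For $0\le\omega\le1/2$,*

$$\log\chi(\omega)\le C\omega\min\{\sqrt{n/\eta},\ \sqrt n+n\omega\}.$$

*For $\eta>0$, the bound $C\omega\sqrt{n/\eta}$ also holds when the times are observed.*

**Proof.** Let $\eta>0$ and reveal the times. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the matrix $(t_k\wedge t_\ell)$. Diagonalization gives independent normal pairs with squared correlations $\omega\lambda_k/(\lambda_k+\eta)$. So the conditional second moment is at most $\exp\{2\omega\sum_k\lambda_k/(\lambda_k+\eta)\}$.

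Conditioning a Brownian motion on its values at $1/j,2/j,\dots,1$ writes $(t_k\wedge t_\ell)$ as a sum of two positive semidefinite matrices. One has rank at most $j$, and the other has trace at most $n_i/j$. Thus $\sum_{k>j}\lambda_k\le n_i/j$, and

$$\sum_k\frac{\lambda_k}{\lambda_k+\eta}\le j+\frac{n_i}{j\eta}.$$

Taking $j=\lceil\sqrt{n/\eta}\rceil$ proves the first bound.

For $\omega\ge c_0/32$, the second bound follows from (16). Otherwise put $N=n_i+1$, $\omega_0=4\omega+N^{-1/2}$, and $k=\lceil2N\omega_0^2/c_0^2\rceil$. Split the $N$ gaps into $k$ consecutive groups of nearly equal size. For large $n$, each size lies between 4 and $c_0^2/\omega_0^2$.

Reveal the noise, $X(1)$, and the times at the ends of the groups. Given those times, the groups are independent, and by scaling each is an experiment of Lemma 4. Hence $H(\omega_0)\le C^k$. By (18),

$$\log\chi(\omega)\le Ck\omega/\omega_0\le C\omega(\sqrt n+n\omega).\qquad∎$$

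**Proof of Theorem 3.** Lemma 5 and (5) give $\log\chi(\omega)\le C\omega L/\varpi_d^2$ for $\omega\le\min(u_d\varpi_d^2,1/2)$. To see this, use the first bound of the lemma when $n\varpi_d^4=\eta L^2$. Otherwise use the second, noting that $L/\varpi_d^2=nu_d\varpi_d^2\ge\sqrt n$.

Since $L\le(1+1/\kappa)\log p$, we can fix a constant $\epsilon\in(0,1/2]$ such that $\rho=\epsilon\varpi_d$ satisfies

$$\chi(\rho^2x)\le p^{x/12},\qquad0\le x\le u_d.\tag{23}$$

If $\eta L\ge1/u_d$, then (17) and (23) also hold with the times included in $\mathbf Y$. The arguments below then prove the last assertion of the theorem as well.

Put $s=\lfloor s_d/4\rfloor$, so that $s\ge s_d/8$. We use $\mathbf X(0)=\mathbf 0$, zero drift, normal noise, and constant $\boldsymbol\gamma=\boldsymbol\Gamma$. Every $\boldsymbol\Gamma$ below has unit diagonal and at most $2s$ nonzero off-diagonal entries per row, all in $[0,\rho]$. Such a matrix satisfies (3) and A1, because $1+2s\rho^\delta\le\pi$ and $\|\boldsymbol\Gamma-\mathbf I\|_1\le2s\rho\le1/4$.

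*The case $d=1$.* From assets $2,\dots,p$, form $s$ disjoint groups of size $m=\lfloor(p-1)/s\rfloor\ge\sqrt p$. Choose one asset uniformly from each group, independently. Let $X_j=\rho X_1+\sqrt{1-\rho^2}\,W_j$ for the chosen assets and $X_j=W_j$ for the rest, where $X_1$ and the $W_j$ are independent Brownian motions.

Reveal the path $X_1$. The other groups then carry no information about the choice made in a given group. For each choice, the joint law of $X_1$ and that group's data has Kullback–Leibler divergence at most $\log\chi(\rho^2)\le(\log m)/6$ from the law with no chosen asset. By Fano's inequality, any guess of the chosen asset is wrong with probability at least $1/2$.

Guess the asset in the group with the largest $\bar\Gamma_{j1}$. When this guess is wrong, the sum of $|\bar\Gamma_{j1}-\Gamma_{j1}|$ over the group is at least $\rho$. Hence the average of $\mathbb E\|\bar{\boldsymbol\Gamma}-\boldsymbol\Gamma\|_1$ over the choices is at least $s\rho/2\ge cr_1$.

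*The case $d=2$.* We use a prior of the type introduced by Cai and Zhou (2012). Take disjoint sets of $m=\lfloor p/2\rfloor$ left assets and $m$ right assets. Assign to each left asset $i$ a set $A_i$ of $s$ right assets, uniformly over all assignments that use each right asset at most $2s$ times. With independent fair bits $\beta_i$ and coordinate vectors $\mathbf e_i$, let

$$\boldsymbol\Gamma=\mathbf I+\rho\sum_i\beta_i\sum_{j\in A_i}(\mathbf e_i\mathbf e_j^T+\mathbf e_j\mathbf e_i^T).$$

Fix a left asset $i$. Reveal all other bits and sets, and the full paths $\mathbf X_{-i}$ of all other assets. The set $A_i$ is then uniform among the $s$-subsets of $m'\ge m/2$ available right assets. The covariance matrix $\boldsymbol\Omega$ of $\mathbf X_{-i}$ does not depend on $(\beta_i,A_i)$, and $\|\boldsymbol\Omega^{-1}\|_1\le2$.

If $\beta_i=0$, then $\mathbf Y_i$ is independent of $\mathbf X_{-i}$. If $\beta_i=1$ and $A_i=A$, then $X_i$ is the sum of $\rho\mathbf 1_A^T\boldsymbol\Omega^{-1}\mathbf X_{-i}$ and an independent scaled Brownian motion. By (17), the likelihood ratio for $\beta_i=1$ against $\beta_i=0$ has second moment at most

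$$\mathbb E_{A,A'}\,\chi\big(\rho^2|\mathbf 1_A^T\boldsymbol\Omega^{-1}\mathbf 1_{A'}|\big),$$

where $A$ and $A'$ are independent copies of $A_i$.

Given $A$, put $x_j=|(\boldsymbol\Omega^{-1}\mathbf 1_A)_j|$. Then $x_j\le2$ and $\sum_jx_j\le2s\le u_2$. Sampling with replacement can only increase the expectation of a convex function of a sample sum (Hoeffding, 1963, Thm. 4). Using (23) and $p^{x/12}\le1+xp^{1/6}/2$ on $[0,2]$, we bound the second moment by

$$\mathbb E\prod_{j\in A'}p^{x_j/12}\le\Big(1+\frac{sp^{1/6}}{m'}\Big)^s\le\exp(Cp^{-1/6}).$$

This tends to one. So for large $n$, every guess of $\beta_i$ is wrong with probability at least $1/4$.

Let $\mathbf 1$ be the indicator vector of the right assets, so that $(\boldsymbol\Gamma\mathbf 1)_i=\beta_is\rho$ for each left asset $i$. Guessing $\beta_i$ by rounding $(\bar{\boldsymbol\Gamma}\mathbf 1)_i/(s\rho)$ shows that, under the prior,

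$$\mathbb E\|\bar{\boldsymbol\Gamma}-\boldsymbol\Gamma\|_2^2\ge\frac1m\sum_{i\text{ left}}\mathbb E\{(\bar{\boldsymbol\Gamma}\mathbf 1)_i-\beta_is\rho\}^2\ge\frac{(s\rho)^2}{16}\ge cr_2^2.\qquad∎$$

**Proof of Theorem 4.** Take $s$ and $\rho$ as above with $d=1$, and suppose that $R=\mathcal R_2(\bar{\boldsymbol\Gamma})$ is finite. When $\boldsymbol\gamma=\mathbf I$, we have $\sum_{i\ne j}\mathbb E_{\mathbf I}\bar\Gamma_{ij}^2\le pR^2$. Averaging over choices of disjoint $s$-sets, we find $A$ and $A'$ for which the mean of $\mathbb E_{\mathbf I}\bar\Gamma_{ij}^2$ over $A\times A'$ is at most $R^2/(p-1)$.

Let $\boldsymbol\Gamma=\mathbf I+\rho(\mathbf 1_A\mathbf 1_{A'}^T+\mathbf 1_{A'}\mathbf 1_A^T)$. For $(i,j)\in A\times A'$, the likelihood ratio of $(\mathbf Y_i,\mathbf Y_j)$ under $\boldsymbol\Gamma$ against $\mathbf I$ has second moment at most $\chi(\rho^2)\le p^{1/12}$, as one sees by revealing the path $X_j$. Since $\bar\Gamma_{ij}$ depends only on these two lists,

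$$|\mathbb E_{\boldsymbol\Gamma}\bar\Gamma_{ij}|\le p^{1/24}(\mathbb E_{\mathbf I}\bar\Gamma_{ij}^2)^{1/2}.$$

Therefore

$$R\ge\frac1s\big|\mathbb E_{\boldsymbol\Gamma}\mathbf 1_A^T(\bar{\boldsymbol\Gamma}-\boldsymbol\Gamma)\mathbf 1_{A'}\big|\ge s\rho-\frac{sp^{1/24}}{\sqrt{p-1}}\,R.$$

As $s\le p^{1/3}$, the last coefficient tends to zero. Hence $R\ge s\rho/2\ge cr_1$. ∎
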